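# The Exact Value of a Newton-Type Client: Optimal Convergence Factors for Hybrid Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a sum of smooth strongly convex functions over a server-client network with two kinds of clients. Gradient-type clients evaluate gradients. Newton-type clients solve their local augmented Lagrangian subproblems, which takes one Newton step on a quadratic. We determine in closed form the best possible worst-case convergence factor per round, for all local curvature constants and every assignment of types. A primal-dual method that exchanges one vector per client and round attains it. No method improves on it in high dimension, even with randomization and exchange of Hessians.

If the clients share a large condition number $\kappa$ and a fraction $\nu$ of them (other than a single client) is Newton-type, the optimal number of rounds is asymptotically $\sqrt{\kappa(1-3\nu/4)}\,\log(1/\epsilon)$. For quadratic objectives we find the optimal factor among deterministic methods with vector replies, and it behaves differently: Newton-type clients do not improve it unless one of them holds a strict majority of the total curvature range. We also determine the optimal factor under arbitrary fixed client latencies.

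## 1 Introduction

In federated optimization, $n\ge2$ clients cooperate through a server to solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x), \tag{1}$$

where only client $i$ has access to $f_i$. Some clients can afford second-order computation and others cannot. Niu and Wei [1] proposed FedHybrid for this situation. Each client treats its part of an augmented Lagrangian with either a gradient step or a Newton step, and the method converges linearly for every choice of types. Their experiments improve as Newton-type clients are added. They point out, however, that their bound does not reflect the number of such clients.

This leaves a question that goes beyond any one algorithm: *how fast can a given mixture of clients solve (1), and what is gained by upgrading one of them?* Bounds up to constant factors cannot answer it, because the gain often lies in the constant in front of $\sqrt\kappa\log(1/\epsilon)$. We answer it exactly.

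**Contributions.** First, we design a hybrid primal-dual method with a Q-linearly decreasing Lyapunov function. Second, we show that the dual certificate of its best stepsizes yields an instance on which no method is faster. This determines the minimax number of rounds up to an additive term independent of the accuracy. Third, we solve the stepsize problem in closed form for synchronous networks (Theorem 1) and extend the characterization to unequal latencies (Theorem 2).

**Related Work.** FedHybrid [1] and its extension DISH [2] establish linear convergence with mixed updates, without a claim of optimality. Let $\kappa$ be the condition number of the sum. With gradients only, the triple momentum method [3] has factor $1-1/\sqrt\kappa$, which Drori and Taylor [4] proved optimal. On quadratics, the optimal factor is the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [5].

When all clients solve subproblems and have equal constants, FedSplit [6] attains the Chebyshev factor by Peaceman–Rachford splitting [7]. Briceño-Arias and Roldán [8] optimize that splitting for two functions by redistributing strong convexity and smoothness. Upadhyaya et al. [9] give an optimal method for one smooth term and one proximal term when proximal calls are not counted. Lower bounds up to constants are known for distributed span methods [10], parallel oracle models [11] and delayed gradients [12]. To our knowledge, the optimal factor of a mixed network was not known.

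Several ingredients below are borrowed. The server step is a Peaceman–Rachford reflection, with a change of variables in the spirit of [8]. Its use under delays follows the scattering idea of [13]. The inequality for gradient-type clients is of the weighted off-by-one type [14]. The hard functions adapt the block chains of [10] and the max-type functions of [4, 15]. We hide them with a resisting oracle [5] or a random rotation [16].

**Notations.** Norms are Euclidean, and $\mathbf 1\in\mathbb R^n$ is the all-ones vector. An $n\times n$ matrix acts blockwise on $n$-tuples of vectors. The solution of (1) is $x^*$, and the initial point is $0$.

## 2 Preliminaries

This section fixes the problem classes and the methods being compared. We use the standard condition of [1], with distinct upper and lower constants.

**Assumption 1.** Each $f_i$ is twice continuously differentiable, and $m_iI\preceq\nabla^2f_i\preceq\ell_iI$ for known constants $0<m_i<\ell_i$.

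Let $\mathcal F$ be the class of all such problems, and let $\mathcal Q$ be the subclass in which every $f_i$ is quadratic. We call $w_i=\ell_i-m_i$ the *curvature range* of client $i$, and set

$$M=\sum_i m_i,\qquad L=\sum_i\ell_i,\qquad W=L-M.$$

**Shifted Variables.** Define

$$g_i(x)=f_i(x)-\tfrac{m_i}{2}\|x\|^2,\qquad p_i(x)=\nabla g_i(x),\qquad z_i(x)=x-p_i(x)/w_i .$$

Then $g_i$ is convex with a $w_i$-Lipschitz gradient. Write $p_i^*=p_i(x^*)$ and $z_i^*=z_i(x^*)$. The optimality condition $Mx^*+\sum_ip_i^*=0$ gives

$$z^*=-Gp^*,\qquad G=\operatorname{diag}(1/w_i)+\mathbf 1\mathbf 1^\top/M. \tag{2}$$

**Client Types.** An *evaluation* at $y$ returns $f_i(y)$ and $\nabla f_i(y)$. A *solve* with center $y$ and parameter $s>0$ returns

$$\operatorname{prox}_{sg_i}(y)=\arg\min_x\ g_i(x)+\|x-y\|^2/(2s),$$

together with an evaluation at that point. Solves are exactly the local augmented Lagrangian problems $\min_x f_i(x)-\lambda^\top x+\frac\mu2\|x-x_0\|^2$ with $\mu>-m_i$. Gradient-type clients, indexed by $J_1$, perform evaluations. Newton-type clients, indexed by $J_2$, perform both kinds of *calls*.

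**Methods.** In each round $k=0,1,\dots$, a *method* issues a finite batch of calls to every client. The replies of client $i$ become available in round $k+t_i$, where the latency $t_i$ is a positive integer. Put $T=\max_it_i$. The network is *synchronous* if $T=1$.

The calls of each round are arbitrary measurable functions of the available replies. A $K$-round method forms its output $x^{\rm out}$ in the same way from the replies available in round $K$. There is no span or memory restriction.

An *extended method* has three additional powers:

- It may be randomized.
- Each evaluation returns all existing derivatives, including the Hessian.
- A Newton-type client may choose calls adaptively within a round, using all of its own earlier replies without delay.

We consider extended methods only on $\mathcal F$, since on $\mathcal Q$ one evaluation with a Hessian reveals the whole function.

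## 3 Algorithm

We first describe the exact updates of the server and the Newton-type clients. We then replace the client update by one that uses a single gradient, and finally choose the stepsizes. Client $i$ has a stepsize $c_i$. We write $q_i=c_iw_i$ and $C=\operatorname{diag}(c_i)$. The algorithm uses $q_i>1$.

### 3.1 Newton-type Reflections

The server sends client $i$ an estimate $a_i$ of $a_i^*=z_i^*+c_ip_i^*$. The client returns an estimate $b_i$ of $b_i^*=z_i^*-c_ip_i^*$.

A Newton-type client solves $z_i(x_i)+c_ip_i(x_i)=a_i$ and reflects:

$$x_i=\operatorname{prox}_{s_ig_i}(a_i),\quad s_i=(q_i-1)/w_i,\qquad b_i=a_i-2c_ip_i(x_i). \tag{3}$$

The server reflects in the linear relation (2). With $\beta_i=w_i/(1+q_i)$, it computes

$$x_0=\frac{\sum_i\beta_ib_i}{M+\sum_i\beta_i},\qquad \lambda_i=\beta_i(x_0-b_i),\qquad a_i=b_i+2c_i\lambda_i. \tag{4}$$

Here $x_0$ is the primal estimate and $\lambda_i$ is the dual estimate of $p_i^*$.

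### 3.2 Gradient-type Approximation of the Reflection

The equation solved in (3) reads $x_i=a_i/q_i+(1-1/q_i)z_i(x_i)$. A gradient-type client replaces the unknown $z_i(x_i)$ by a stored vector $u_i$, which it then refreshes:

$$x_i=a_i/q_i+(1-1/q_i)u_i,\qquad u_i^+=(1+\alpha_i)z_i(x_i)-\alpha_iu_i .$$

We take $\alpha_i=0$ on $\mathcal F$ and $\alpha_i=(q_i-1)/(q_i+1)$ on $\mathcal Q$. The only price of this approximation will be an upper limit on $q_i$.

### 3.3 The Hybrid Method

**Algorithm 1: Hybrid reflection method**

1. Evaluate every $f_i$ at $0$ and wait for the replies. For $k<0$, set $x_i^k=0$, $u_i^k=z_i(0)$ and $b_i^k=z_i(0)-c_ip_i(0)$.
2. For $k=0,1,\dots$:
   - *Consensus update.* Compute $x_0^k$ and $a^k$ by (4) from $(b_i^{k-t_i})_i$.
   - *Gradient-type updates.* For $i\in J_1$, set $x_i^k=a_i^k/q_i+(1-1/q_i)u_i^{k-t_i}$ and $u_i^k=(1+\alpha_i)z_i(x_i^k)-\alpha_iu_i^{k-t_i}$.
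   - *Newton-type updates.* For $i\in J_2$, set $x_i^k=\operatorname{prox}_{s_ig_i}(a_i^k)$.
   - Every client returns $b_i^k=a_i^k-2c_ip_i(x_i^k)$.

For a target factor $\rho\in(0,1)$, put $\rho_i=\rho^{t_i}$, $\gamma_i=(1+\rho_i)/(1-\rho_i)$ and $\Gamma=\operatorname{diag}(\gamma_i)$. Define the limits

$$\bar q_i=\begin{cases}1/(1-\rho_i^2)& i\in J_1,\ \text{class }\mathcal F,\\ \gamma_i& i\in J_1,\ \text{class }\mathcal Q,\\ \infty& i\in J_2.\end{cases}$$

Note that $1<\bar q_i\le\gamma_i$ for $i\in J_1$. We call $(\rho,c)$ *admissible* if

$$\Gamma^{-1}C\preceq G\preceq\Gamma C\qquad\text{and}\qquad q_i\le\bar q_i\ \text{ for all } i. \tag{5}$$

For fixed $\rho$, this is a linear matrix inequality in $n$ scalars. We run Algorithm 1 with an admissible pair whose $\rho$ is smallest. For synchronous networks, its stepsizes are given explicitly in (15).

## 4 Convergence Analysis

Section 4.1 states the optimal factors, and Section 4.2 outlines the proof.

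**Performance Metric.** We call $\rho$ the *optimal factor* of a network on a class if both of the following hold.

**(U)** Algorithm 1 with suitable stepsizes, stopped after $K$ rounds, satisfies $\|x^{\rm out}-x^*\|\le C_0\rho^K\|x^*\|$ on every instance. The constant $C_0$ does not depend on $K$, $d$ or the instance.

**(L)** For all $K$ and $Q$ there is a dimension $d$ in which every $K$-round method with at most $Q$ calls has an instance with

$$\|x^{\rm out}-x^*\|\ge\tfrac12\rho^{K+T}\|x^*\|>0 .$$

On $\mathcal F$, this also holds for every extended method, with probability at least $1/2$.

At most one $\rho$ satisfies both conditions. The minimax number of rounds for relative error $\epsilon$ is then $\log(1/\epsilon)/\log(1/\rho)+O(1)$ as $\epsilon\to0$.

### 4.1 Optimal Convergence Factors

Let $W_1$ and $W_2$ be the sums of $w_i$ over $J_1$ and $J_2$. Let $w_{\max}=\max_{i\in J_2}w_i$, with $w_{\max}=0$ if $J_2=\emptyset$.

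**Theorem 1.** *Consider a synchronous network under Assumption 1. Set $(X,Y)=(W_1,W_2)$ for the class $\mathcal F$, and $(X,Y)=(0,W)$ for the class $\mathcal Q$. Define*

$$\Phi(\rho)=\frac{(1-\rho)^2}{\rho}\Big(\frac{X}{2-\rho}+\frac Y4\Big)-M,\qquad \delta=\max\{0,\ 2w_{\max}-Y\}.$$

*The optimal factor is the unique root $\rho^*\in(0,1)$ of*

$$\Phi(\rho)\,\Phi(-\rho)+\delta^2\Big(\frac{1-\rho^2}{4\rho}\Big)^2=0. \tag{6}$$

Since $\Phi(-\rho)<0$ on $(0,1)$, equation (6) reduces to $\Phi(\rho)=0$ when $\delta=0$.

**Remark 1 (the number of Newton-type clients).** Let all clients have constants $m$ and $\ell=\kappa m$. Let $\nu=|J_2|/n$ with $|J_2|\ne1$. On $\mathcal F$ we then have $\delta=0$, and (6) becomes

$$\frac{(1-\rho)^2}{\rho}\Big(\frac{1-\nu}{2-\rho}+\frac\nu4\Big)=\frac1{\kappa-1}. \tag{7}$$

The left side decreases in both $\rho$ and $\nu$, so $\rho^*$ strictly decreases in $\nu$. As $\kappa\to\infty$,

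$$1/\log(1/\rho^*)\sim\sqrt{\kappa(1-3\nu/4)} .$$

In this limit, upgrading a client divides its contribution to the condition number by four.

**Remark 2 (the majority rule).** On $\mathcal Q$, equation (6) simplifies to

$$\frac{2\rho^*}{1-\rho^{*2}}=\sqrt{\frac{\hat w\,(W-\hat w)}{ML}},\qquad \hat w=\max\{W/2,\ w_{\max}\}. \tag{8}$$

If no Newton-type client has $w_i>W/2$, this is the Chebyshev factor for $L/M$, however many clients are Newton-type. If one does, the factor is strictly smaller, and the types of all other clients are irrelevant.

**Remark 3 (single Newton steps).** A FedHybrid client uses a gradient and a Hessian at one point per round. On $\mathcal F$, any such scheme is an extended method for the network with $J_2=\emptyset$, for which (6) gives $1-\sqrt{M/L}$. Under Assumption 1 alone, single Newton steps therefore cannot improve the optimal worst-case factor. The gain in Remark 1 needs more local work than one evaluation. On $\mathcal Q$, a single Newton step is a solve, and Remark 2 applies.

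**Theorem 2.** *Under Assumption 1 with arbitrary latencies, the optimal factor on either class is the smallest $\rho$ for which (5) is feasible. On $\mathcal F$, it is at most the unique root in $(0,1)$ of*

$$\sum_{i\in J_1}w_i\frac{(1-\rho_i)^2}{\rho_i(2-\rho_i)}+\sum_{i\in J_2}w_i\frac{(1-\rho_i)^2}{4\rho_i}=M. \tag{9}$$

*Equality holds if, at this root, none of the numbers $w_i(\rho_i^{-1}-\rho_i)$, $i\in J_2$, exceeds the sum of the others.*

**Remark 4 (when to upgrade).** As $M\to0$ with the $w_i$ and $t_i$ fixed, the root of (9) satisfies

$$\frac{M}{\log^2(1/\rho)}\ \longrightarrow\ \sum_{i\in J_1}w_it_i^2+\frac14\sum_{i\in J_2}w_it_i^2 .$$

Suppose the balance condition of Theorem 2 holds before and after an upgrade. In this limit, the upgrade pays exactly when it less than doubles the client's latency.

### 4.2 Proof Sketch

The proof has three steps. The lemmas are proved in Appendix A and the theorems in Appendix B.

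**Step 1.** The server contracts the error in the messages. A client can enlarge that error only by drawing on a nonnegative stored quantity.

**Lemma 1.** *If $(\rho,c)$ is admissible, then (4) maps $b^*$ to $x_0=x^*$ and $a=a^*$. For every input $b$,*

$$\sum_i\frac{\|a_i-a_i^*\|^2}{c_i\rho_i}\le\sum_i\frac{\rho_i\|b_i-b_i^*\|^2}{c_i}.$$

**Lemma 2.** *If $1<q_i\le\bar q_i$, there are numbers $V_i^k\ge0$, with $V_i^k\le w_i\|x^*\|^2$ for $k<0$, such that for all $k\ge0$,*

$$\frac{\|b_i^k-b_i^*\|^2}{c_i}+4q_iV_i^k\le\frac{\|a_i^k-a_i^*\|^2}{c_i}+4q_i\rho_i^2V_i^{k-t_i}.$$

Adding these inequalities gives (U).

**Step 2.** Duality shows what prevents a smaller factor. Call an admissible pair *tight* if there are $n$-tuples of vectors $\xi\ne0$ and $\eta$ such that

$$G\xi=\Gamma C\xi,\qquad G\eta=\Gamma^{-1}C\eta,\qquad \|\eta_i\|\le\gamma_i\|\xi_i\|, \tag{10}$$

with equality in the last relation whenever $q_i<\bar q_i$.

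**Lemma 3.** *(a) A smallest admissible $\rho$ exists, and every admissible pair with this $\rho$ is tight.*

*(b) If $(\rho,c)$ is tight, then all $q_i>1$. Moreover, for some $r$ there are $\mathsf x\ne0$ and $\mathsf p_1,\dots,\mathsf p_n$ in $\mathbb R^r$ with $M\mathsf x+\sum_i\mathsf p_i=0$ such that the vectors*

$$\mathsf z_i=\mathsf x-\mathsf p_i/w_i,\qquad \mathsf a_i=\mathsf z_i+c_i\mathsf p_i,\qquad \mathsf b_i=\mathsf z_i-c_i\mathsf p_i$$

*satisfy $\|\mathsf a_i\|=\rho_i\|\mathsf b_i\|$ and $\langle\mathsf a_i,\mathsf b_i\rangle\ge0$. This inner product is zero whenever $q_i<\bar q_i$.*

**Step 3.** We repeat these vectors along a geometrically decaying chain. Split $\mathbb R^D$, $D=r(N+1)$, into layers $0,\dots,N$, each a copy of $\mathbb R^r$. Let $F_k$ be the span of layers $0,\dots,k$. For $\mathsf v\in\mathbb R^r$, let $\mathsf v_{[j]}$ denote $\rho^j\mathsf v$ placed in layer $j$, and let $\bar{\mathsf v}=\sum_{j=0}^N\mathsf v_{[j]}$.

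**Lemma 4.** *Fix a tight pair, a client $i$ and $\zeta>0$. For all large $N$ there is a convex function $\varphi_i$ on $\mathbb R^D$ with a $w_i$-Lipschitz gradient, quadratic for $\mathcal Q$ and $C^\infty$ for $\mathcal F$, and there are increasing subspaces*

$$F_k\subseteq S_{i,k}\subseteq F_{k+t_i}\qquad(t_i-1\le k\le N-t_i)$$

*with the properties below. Here $S'_{i,k}=F_{k+t_i}$ for $i\in J_1$, and $S'_{i,k}=S_{i,k}$ for $i\in J_2$.*

*(a) $\|\nabla\varphi_i(\bar{\mathsf x})-\bar{\mathsf p}_i\|\le\zeta$.*

*(b) $\nabla\varphi_i$ maps $S_{i,k}$ into $S'_{i,k}$.*

*(c) For $\mathcal F$, there is $\varepsilon>0$ such that $\varphi_i$ agrees, within distance $\varepsilon$ of $S_{i,k}$, with a function $\varphi_{i,k}$ that depends only on the projection onto $S'_{i,k}$. Each $\varphi_{i,k}$ is $C^\infty$ and convex with a $w_i$-Lipschitz gradient.*

By (a), the resulting problem has its solution near $\bar{\mathsf x}$. By (b) and (c), a method uncovers at most one layer per round. This gives (L).

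## 5 Numerical Illustration

The following values are evaluations of Theorem 1, not experiments. Take $n=8$ clients with equal constants and $\kappa=100$.

| Newton-type clients | 0 | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| $\rho^*$ on $\mathcal F$ | 0.900 | 0.890 | 0.875 | 0.854 | 0.818 |
| Rounds per decimal digit on $\mathcal F$ | 21.9 | 19.7 | 17.3 | 14.6 | 11.5 |
| $\rho^*$ on $\mathcal Q$ | 0.818 | 0.818 | 0.818 | 0.818 | 0.818 |

Unequal constants allow larger gains. If one client holds 99% of $W$, then (8) shows that upgrading it alone multiplies the number of rounds on ill-conditioned quadratics by about $2\sqrt{0.99\cdot0.01}\approx0.2$.

## 6 Conclusion

We have determined the optimal linear rate of every network of gradient-type and Newton-type clients, and given a method that attains it. On general objectives the rate improves with the share of clients that solve their subproblems. On quadratics only a majority client matters.

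These are worst-case, high-dimensional results with known curvature constants, and the lower bound on quadratics covers deterministic methods only. Natural next steps are inexact solves, random client availability and networks without a server.

## A Proof of Lemmas

### A.1 Proof of Lemma 1

From (4) we get $\sum_i\lambda_i=-Mx_0$ and $(G+C)\lambda=-b$. By (2), $(G+C)p^*=-b^*$. Hence the input $b^*$ gives $\lambda=p^*$, $x_0=x^*$ and $a=a^*$. By linearity,

$$C^{-1/2}(a-a^*)=\Sigma\,C^{-1/2}(b-b^*),\qquad \Sigma=I-2(I+C^{-1/2}GC^{-1/2})^{-1}.$$

Admissibility says $\Gamma^{-1}\preceq C^{-1/2}GC^{-1/2}\preceq\Gamma$. Inversion reverses the order of positive definite matrices, and $(\gamma_i-1)/(\gamma_i+1)=\rho_i$. Therefore $-R\preceq\Sigma\preceq R$ with $R=\operatorname{diag}(\rho_i)$. Thus $\|R^{-1/2}\Sigma R^{-1/2}\|\le1$, which is the claim. ∎

### A.2 Proof of Lemma 2

Drop the index $i$. Write $p^k=p(x^k)$, $z^k=z(x^k)$ and $\tilde z^k=a^k-cp^k$. Then

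$$\|a^k-a^*\|^2-\|b^k-b^*\|^2=4c\,\langle p^k-p^*,\tilde z^k-z^*\rangle .$$

It therefore suffices to prove

$$\langle p^k-p^*,\tilde z^k-z^*\rangle\ge q\,(V^k-\rho^{2t}V^{k-t}). \tag{11}$$

A convex function with a $w$-Lipschitz gradient satisfies $g(y)\ge g(x)+\langle p(x),y-x\rangle+\|p(y)-p(x)\|^2/(2w)$ [17, Theorem 2.1.5]. In terms of

$$V(x)=g(x)-g(x^*)-\langle p^*,x-x^*\rangle-\|p(x)-p^*\|^2/(2w),$$

this inequality reads

$$V(y)\ge V(x)+\langle p(x)-p^*,\,z(y)-z(x)\rangle. \tag{12}$$

Taking first $x=x^*$ and then $y=x^*$ shows that $0\le V(x)\le\langle p(x)-p^*,z(x)-z^*\rangle$ for all $x$.

**Newton-type clients.** Here $\tilde z^k=z^k$, so (11) holds with $V^k=0$.

**Gradient-type clients on $\mathcal F$.** Here $\tilde z^k=z^k+(q-1)(z^k-z^{k-t})$. Put $V^k=V(x^k)$. By (12), the left side of (11) is at least

$$V^k+(q-1)(V^k-V^{k-t}).$$

This proves (11), because $q\le\bar q$ means $q-1\le q\rho^{2t}$.

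**Gradient-type clients on $\mathcal Q$.** Let $H=\nabla^2g$, so $0\preceq H\preceq wI$. Define $y^k=-x^*$ for $k<0$, and

$$y^k=(1+\alpha)(x^k-x^*)-\alpha y^{k-t}\qquad(k\ge0).$$

By induction, $u^k-z^*=(I-H/w)y^k$. Using $\tilde z^k=qz^k-(q-1)u^{k-t}$ and $q-1=2\alpha q/(1+\alpha)$, we obtain

$$p^k-p^*=\frac{H(y^k+\alpha y^{k-t})}{1+\alpha},\qquad \tilde z^k-z^*=\frac{q\,(I-H/w)(y^k-\alpha y^{k-t})}{1+\alpha}.$$

Put $V^k=\langle y^k,(H-H^2/w)y^k\rangle/(1+\alpha)^2\ge0$. The left side of (11) equals $q(V^k-\alpha^2V^{k-t})$. This proves (11), because $1<q\le\gamma$ gives $0<\alpha\le\rho^t$.

In all three cases $V^k\le w\|x^*\|^2$ for $k<0$. ∎

### A.3 Proof of Lemma 3

**(a)** The choice $q_i=1$ is admissible for $\rho$ near $1$. Admissibility forces $G_{ii}/\gamma_i\le c_i\le\gamma_iG_{ii}$, so a minimizing sequence of pairs has a convergent subsequence. Its limit cannot have $\rho=0$, since then $G=C$, whereas $G$ is not diagonal. Hence the minimum is attained.

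Fix an admissible pair $(\rho,c)$ with this $\rho$, and consider the convex set

$$\{(\Gamma C'-G,\ G-\Gamma^{-1}C'):\ C'=\operatorname{diag}(c_i'),\ c_i'w_i\le\bar q_i\}.$$

It contains no pair of positive definite matrices. Otherwise we could shrink $C'$ slightly and then decrease $\rho$. By separation, there are $\Omega,\Omega'\succeq0$, not both zero, such that

$$\operatorname{tr}\Omega(\Gamma C'-G)+\operatorname{tr}\Omega'(G-\Gamma^{-1}C')\le0$$

for all such $C'$. At $C'=C$ both terms are nonnegative, so both vanish. This has two consequences.

First, $(\Gamma C-G)\Omega=0$ and $(G-\Gamma^{-1}C)\Omega'=0$. Second, $c$ maximizes $\sum_ic_i'(\gamma_i\Omega_{ii}-\Omega'_{ii}/\gamma_i)$ subject to $c_i'w_i\le\bar q_i$. Hence $\Omega'_{ii}\le\gamma_i^2\Omega_{ii}$, with equality when $q_i<\bar q_i$. In particular $\Omega\neq0$.

The rows $\xi_i$ of $\Omega^{1/2}$ and $\eta_i$ of $\Omega'^{1/2}$ now satisfy (10).

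**(b)** Put $\mathsf p_i=(\xi_i,\eta_i)$ and $\mathsf x=(\mathsf x',\mathsf x'')=-\sum_i\mathsf p_i/M$. By (10),

$$w_i\mathsf x'=(1-\gamma_iq_i)\xi_i,\qquad w_i\mathsf x''=(1-q_i/\gamma_i)\eta_i. \tag{13}$$

Since $\gamma_iq_i\ge w_iG_{ii}>1$ and $\xi\ne0$, we have $\mathsf x'\ne0$. Also $\mathsf z_i=-c_i(\gamma_i\xi_i,\eta_i/\gamma_i)$, so

$$\mathsf a_i=c_i(\gamma_i-1)(-\xi_i,\ \eta_i/\gamma_i),\qquad \mathsf b_i=-c_i(\gamma_i+1)(\xi_i,\ \eta_i/\gamma_i).$$

Thus $\|\mathsf a_i\|=\rho_i\|\mathsf b_i\|$ and

$$\langle\mathsf a_i,\mathsf b_i\rangle=c_i^2(\gamma_i^2-1)\big(\|\xi_i\|^2-\|\eta_i\|^2/\gamma_i^2\big),$$

which has the stated properties.

It remains to show $q_i>1$. This is clear if $q_i=\bar q_i$. For every other client, (13) and $\|\eta_i\|=\gamma_i\|\xi_i\|$ give

$$\frac{|\gamma_i-q_i|}{\gamma_iq_i-1}=\frac{\|\mathsf x''\|}{\|\mathsf x'\|}=:\tau .$$

We claim $\tau<1$. This is trivial if $\mathsf x''=0$. Otherwise (13) and the definition of $\mathsf x''$ give $M+\sum_iw_i/(1-q_i/\gamma_i)=0$, so $q_j>\gamma_j$ for some $j$. This client is Newton-type, and hence $\tau=(q_j-\gamma_j)/(\gamma_jq_j-1)<1$.

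Finally, $\gamma_i-q_i<\gamma_iq_i-1$ is equivalent to $q_i>1$. ∎

### A.4 Proof of Lemma 4

Drop the index $i$, and put $e_j=\mathsf a_{[j]}-\mathsf b_{[j+t]}$ for $0\le j\le N-t$. We have $\mathsf p=(\mathsf a-\mathsf b)/(2c)$, $\mathsf z=(\mathsf a+\mathsf b)/2$ and $\|\mathsf a\|=\rho^t\|\mathsf b\|$. It follows that

$$2c\,\bar{\mathsf p}=\sum_je_j-\sum_{j<t}\mathsf b_{[j]}+\sum_{j>N-t}\mathsf a_{[j]},\qquad \langle e_j,\bar{\mathsf z}\rangle=\tfrac12\rho^{2j}(1-\rho^{2t})\langle\mathsf a,\mathsf b\rangle. \tag{14}$$

Both $\mathsf a$ and $\mathsf b$ are nonzero, because $\mathsf x\ne0$.

**Case 1: $\langle\mathsf a,\mathsf b\rangle=0$.** This case includes every Newton-type client. The vectors $v_j=e_j/\|e_j\|$ are orthonormal. They are orthogonal to $\bar{\mathsf z}$ and to the last two sums in the first identity of (14). Define

$$\varphi(y)=w\sum_j\psi(\langle v_j,y\rangle)-\frac1{2c}\sum_{j<t}\langle\mathsf b_{[j]},y\rangle,\qquad S_k=F_k+\operatorname{span}\{v_j:j\le k\}.$$

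For $\mathcal Q$, take $\psi(s)=s^2/2$. Since $\bar{\mathsf x}=\bar{\mathsf z}+\bar{\mathsf p}/w$, we get

$$\nabla\varphi(\bar{\mathsf x})=\bar{\mathsf p}-\frac1{2c}\sum_{j>N-t}\mathsf a_{[j]},$$

which proves (a) for large $N$. Property (b) holds because $v_j\perp S_k$ for $j>k$.

For $\mathcal F$, take a smooth even $\psi$ with $0\le\psi''\le1$, with $\psi=0$ on $[-\varepsilon,\varepsilon]$, and with $\psi''=1$ outside $[-2\varepsilon,2\varepsilon]$. Then $|\psi'(s)-s|\le2\varepsilon$, so (a) persists for small $\varepsilon$. Property (b) holds as before. Deleting the terms with $j>k$ gives the function required in (c).

**Case 2: $\langle\mathsf a,\mathsf b\rangle>0$, class $\mathcal Q$.** The client is gradient-type and $q=\gamma$. Append a coordinate $0$ to $\mathsf x$ and a coordinate $s$ to $\mathsf p$. This appends $(\gamma-1)s/w$ to $\mathsf a$ and $-(\gamma+1)s/w$ to $\mathsf b$. The relation $\|\mathsf a\|=\rho^t\|\mathsf b\|$ is preserved, and a suitable $s$ makes the two vectors orthogonal.

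Apply Case 1 with layers $\mathbb R^{r+1}$, and restrict the resulting quadratic to the original coordinates. The restriction satisfies (a) and (b) with $S_k=F_k$.

**Case 3: $\langle\mathsf a,\mathsf b\rangle>0$, class $\mathcal F$.** The client is gradient-type and $cw=1/(1-\rho^{2t})$. Take $S_k=F_k$.

Fix a residue $\sigma\in\{0,\dots,t-1\}$. The indices $j,l$ below range over the layers congruent to $\sigma$ modulo $t$. For a probability vector $\theta=(\theta_l)$, put

$$P_l=\frac1{2c}\Big(-\mathsf b_{[\sigma]}+\sum_{j<l}e_j\Big)\in F_l,\qquad P(\theta)=\sum_l\theta_lP_l .$$

For a small $\varepsilon'>0$, define

$$\varphi^\sigma(y)=\max_\theta\Big\{\langle P(\theta),y-\bar{\mathsf z}\rangle-\frac{\|P(\theta)\|^2}{2w}-\varepsilon'\sum_ll\,\theta_l\Big\}.$$

This is a translate of the conjugate of a $(1/w)$-strongly convex function. Hence it is convex, and its gradient is $w$-Lipschitz and equals $P(\theta)$ at a maximizer.

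*The gradient at $\bar{\mathsf x}$.* Let $\bar{\mathsf p}^\sigma$ be the part of $\bar{\mathsf p}$ in the layers under consideration. At $y=\bar{\mathsf x}$, the maximand equals, up to a constant,

$$-\frac{\|P(\theta)-\bar{\mathsf p}^\sigma\|^2}{2w}-\varepsilon'\sum_l l\,\theta_l .$$

For the last index $l$ we have $P_l=\bar{\mathsf p}^\sigma-\mathsf a_{[l]}/(2c)$. Comparing the maximizer with this vertex gives

$$\|\nabla\varphi^\sigma(\bar{\mathsf x})-\bar{\mathsf p}^\sigma\|^2\le\|\mathsf a_{[l]}\|^2/(4c^2)+2w\varepsilon'N .$$

The right side is as small as we wish when $N$ is large and $\varepsilon'$ is then chosen small.

*The chain property.* Let $l_0$ be the index in $(k,k+t]$ congruent to $\sigma$. Let $\theta$ be a maximizer among the vectors supported on $l\le l_0$. The partial derivatives of the maximand at $\theta$ are

$$\partial_l=\langle P_l,\ y-\bar{\mathsf z}-P(\theta)/w\rangle-\varepsilon'l .$$

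For $l>l_0$, the vector $P_l-P_{l_0}=\frac1{2c}\sum_{l_0\le j<l}e_j$ is supported on layers $\ge l_0$, and so is orthogonal to $F_k$. By (14),

$$\langle P_l-P_{l_0},\bar{\mathsf z}\rangle\ge\frac{\rho^{2l_0}(1-\rho^{2t})\langle\mathsf a,\mathsf b\rangle}{4c}.$$

The vector $P(\theta)$ lies in $F_{l_0}$, and its component in layer $l_0$ is $-\theta_{l_0}\mathsf b_{[l_0]}/(2c)$. Using $cw=1/(1-\rho^{2t})$, we get

$$\langle P_l-P_{l_0},P(\theta)/w\rangle=-\theta_{l_0}\frac{\rho^{2l_0}(1-\rho^{2t})\langle\mathsf a,\mathsf b\rangle}{4c}.$$

The sum of these two inner products is nonnegative. Therefore

$$\partial_{l_0}-\partial_l\ge\varepsilon'-\|P_l-P_{l_0}\|\operatorname{dist}(y,F_k).$$

For a small enough $\varepsilon$, this is positive whenever $\operatorname{dist}(y,F_k)\le2\varepsilon$. Then $\theta$ satisfies the optimality conditions of the concave problem on the whole simplex. So for such $y$, the function $\varphi^\sigma$ equals the maximum restricted to $l\le l_0$. That restricted maximum depends only on the projection of $y$ onto $F_{k+t}$.

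*Assembly.* The functions $\varphi^\sigma$ act on mutually orthogonal groups of layers, so their sum has a $w$-Lipschitz gradient. Convolve this sum, and the sums of the restricted maxima, with one smooth probability density supported in the ball of radius $\varepsilon$. This gives $\varphi$ and the functions in (c), and (b) follows from (c). The convolution changes gradients by at most $w\varepsilon$, so (a) holds for small $\varepsilon$. ∎

## B Proof of Theorems

We first show that *the factor $\rho$ of any tight pair satisfies (U) and (L)*. Both theorems then reduce to finding tight pairs.

### B.1 The Upper Bound

By Lemma 3(b), all $q_i>1$, so Lemma 2 applies. Define

$$E_i^k=\frac{\|b_i^k-b_i^*\|^2}{c_i}+4q_iV_i^k,\qquad \Delta^k=\sum_i\frac1{\rho_i}\sum_{j=0}^{t_i-1}\rho^{2j}E_i^{k-j}.$$

Divide the inequality of Lemma 2 by $\rho_i$, sum over $i$, and apply Lemma 1. This yields $\sum_iE_i^k/\rho_i\le\sum_i\rho_iE_i^{k-t_i}$, which is the same as

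$$\Delta^k\le\rho^2\Delta^{k-1}.$$

The initialization gives $\Delta^{-1}=O(\|x^*\|^2)$, and (4) gives $\|x_0^k-x^*\|^2=O(\Delta^{k-1})$. The constants depend only on the network. Initialization takes $T$ rounds, so (U) holds with output $x_0^{K-T}$, or with output $0$ when $K<T$. ∎

### B.2 The Lower Bound

Fix $K$ and $Q$, and abbreviate $k'=k+T-1$. Let $v$ be the component of $\bar{\mathsf x}$ orthogonal to $F_{K'}$. As $N\to\infty$, the norm $\|\bar{\mathsf x}\|$ has a positive limit, and $\|v\|/\|\bar{\mathsf x}\|\to\rho^{K+T}$. Take the functions of Lemma 4 with small $\zeta$ and large $N\ge K+2T$.

Below, $U\in\mathbb R^{d\times D}$ has orthonormal columns. In both constructions, Lemma 4(a) and $M\bar{\mathsf x}+\sum_i\bar{\mathsf p}_i=0$ make the gradient of $\sum_if_i$ at $U\bar{\mathsf x}$ as small as we wish, uniformly in $d$ and $U$. By strong convexity, the same is true of $\|x^*-U\bar{\mathsf x}\|$. It therefore suffices to prove

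$$\|x^{\rm out}-U\bar{\mathsf x}\|\ge\tfrac34\|v\| .$$

**Class $\mathcal Q$.** Let $d=D+Q+1$ and

$$f_i(y)=\tfrac{m_i}2\|y\|^2+\varphi_i(U^\top y).$$

Consider a call at a point or center $y$ with $U^\top y\in F_{k'}$. By Lemma 4(b), the reply to an evaluation is determined by the restriction of $U$ to $F_{k'+t_i}$.

The same holds for a solve, which returns

$$y+U\big(\operatorname{prox}_{s\varphi_i}(U^\top y)-U^\top y\big).$$

Indeed, $\nabla\varphi_i$ preserves $S_{i,k'}$. So the minimizer of the proximal objective over $S_{i,k'}$ is its global minimizer, and the gradient of $\varphi_i$ there also lies in $S_{i,k'}$.

We choose $U$ while the method runs. At the start of round $k$, fix the still undetermined columns belonging to $F_{k'}$, orthogonal to the points and centers of all earlier calls. All later columns will also be orthogonal to those points and centers. Hence the replies due in round $k$ are determined.

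After the output is formed, choose the remaining columns orthogonal to all calls and to $x^{\rm out}$. The replies are consistent with the final $U$, and $x^{\rm out}\perp Uv$. Therefore $\|x^{\rm out}-U\bar{\mathsf x}\|\ge\|v\|$.

**Class $\mathcal F$.** We add a cutoff so that distant calls reveal nothing. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi(y)=\chi_0(\log(1+\|y\|^2)/\Lambda)$. For a small $\vartheta>0$, define

$$f_i(y)=\frac{m_i+\vartheta w_i}2\|y\|^2+(1-2\vartheta)\,\chi(y)\,\varphi_i(U^\top y).$$

Define $f_{i,k}$ in the same way from $\varphi_{i,k'}$.

For $j=1,2$, the $j$th derivative of $\chi$ has norm $O(\Lambda^{-1}(1+\|y\|)^{-j})$. The finitely many functions $\varphi_i,\varphi_{i,k'}$ grow at most quadratically, and their gradients at most linearly. So the Hessian terms that contain derivatives of $\chi$ are $O(1/\Lambda)$, uniformly in $y$, $d$ and $U$.

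For large $\Lambda$, all $f_i$ and $f_{i,k}$ therefore satisfy Assumption 1, and $\chi=1$ near $U\bar{\mathsf x}$. The support of $\chi$ lies in a ball whose radius $R_0$ does not depend on $d$.

Draw $U$ uniformly. Consider the *ideal run* of an extended method, in which the calls of round $k$ are answered using $f_{i,k}$. Condition on the method's random seed. By Lemma 4(c) and induction on $k$:

- The replies available to the server in round $k$ depend only on the restriction of $U$ to $F_{k'}$.
- Every evaluation point of client $i$ in round $k$, including the solution of a solve, depends only on the restriction of $U$ to $S_{i,k'}$.

The second statement covers adaptive calls by a Newton-type client, because all of $f_{i,0},\dots,f_{i,k}$ are determined by that restriction.

Given the restriction of $U$ to a subspace $S$, the image of a unit vector orthogonal to $S$ is uniform on the unit sphere of a space of dimension at least $d-D$. By Markov's inequality, each evaluation point $y$ satisfies

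$$\Pr\big[\,\|y\|\le R_0\ \text{ and }\ \operatorname{dist}(U^\top y,S_{i,k'})\ge\varepsilon\,\big]\le\frac{DR_0^2}{\varepsilon^2(d-D)}.$$

With probability tending to one as $d\to\infty$, this event occurs for none of the at most $Q$ calls. Then $f_i=f_{i,k}$ near every evaluation point of client $i$ in round $k$. By convexity, each solution of an ideal solve also solves the true subproblem. So the true run coincides with the ideal run.

In the ideal run, the vector $y=x^{\rm out}-U(\bar{\mathsf x}-v)$ depends only on the restriction of $U$ to $F_{K'}$. The projection of $Uv$ onto the span of $y$ thus tends to zero in probability. Hence

$$\|x^{\rm out}-U\bar{\mathsf x}\|=\|y-Uv\|\ge\tfrac34\|v\|$$

with probability tending to one, uniformly over methods. For large $d$, averaging over $U$ gives a fixed instance on which this holds with probability at least $1/2$. ∎

### B.3 Proof of Theorem 2

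The first statement follows from Lemma 3(a) and Sections B.1 and B.2.

For the rest we record two facts. Suppose that the scalars $\xi_i=w_i/(\gamma_iq_i-1)$ are positive and sum to $M$.

- **(i)** The matrix $\Gamma C-G=\operatorname{diag}(1/\xi_i)-\mathbf 1\mathbf 1^\top/M$ annihilates $\xi$. It is positive semidefinite by the Cauchy–Schwarz inequality.
- **(ii)** The matrix $G-\Gamma^{-1}C=\operatorname{diag}\big((1-q_i/\gamma_i)/w_i\big)+\mathbf 1\mathbf 1^\top/M$ is positive semidefinite if all $q_i\le\gamma_i$. It annihilates every $\eta$ that has $\sum_i\eta_i=0$ and is supported on $\{i:q_i=\gamma_i\}$.

The left side of (9) decreases from $\infty$ to $0$ on $(0,1)$, so (9) has a unique root. At this root take $q_i=\min\{\bar q_i,\gamma_i\}$. Then (9) says $\sum_i\xi_i=M$, so the pair is admissible by (i) and (ii).

For $i\in J_2$ we have $\gamma_i\xi_i=w_i(\rho_i^{-1}-\rho_i)/4$. Under the balance condition, these numbers are the side lengths of a closed, possibly degenerate, planar polygon. Take its sides as $\eta_i$ for $i\in J_2$, and take $\eta_i=0$ for $i\in J_1$. Then (10) holds, and the pair is tight. ∎

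### B.4 Proof of Theorem 1

Put $h=\delta(1-\rho^2)/(4\rho)$ and $B=-\Phi(-\rho)>0$. The left side of (6) is positive at $\rho=1$. Multiplied by $\rho^2$, it tends to $\delta^2/16-(X/2+Y/4)^2$ as $\rho\to0$. This limit is negative, because $\delta\le Y$ and $n\ge2$ forces $X>0$ or $\delta<Y$. So a root exists.

We show that every root belongs to a tight pair. This proves optimality, and also uniqueness, since at most one factor satisfies (U) and (L).

Fix a root $\rho$, and put $\gamma=(1+\rho)/(1-\rho)$ and $\tau=h/B$. Then (6) gives $\Phi(\rho)=\tau h$. Also $0\le\tau<1/\gamma$, since $\gamma h=\delta(1+\rho)^2/(4\rho)<B$.

Let $\mathcal I=J_2$ on $\mathcal F$, and let $\mathcal I$ be the set of all clients on $\mathcal Q$. In both cases $\sum_{i\in\mathcal I}w_i=Y$. Set $\tau_i=\tau$ for $i\in\mathcal I$, with one exception: if $\delta>0$, the Newton-type client $j$ with $w_j=w_{\max}$ gets $\tau_j=-\tau$. Choose

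$$q_i=\frac{\gamma+\tau_i}{1+\gamma\tau_i}\quad(i\in\mathcal I),\qquad q_i=\frac1{1-\rho^2}\quad(i\notin\mathcal I). \tag{15}$$

These values satisfy $q_i\le\bar q_i$. We will use the identities

$$\frac1{\gamma^2-1}=\frac{(1-\rho)^2}{4\rho},\qquad \frac\gamma{\gamma^2-1}=\frac{1-\rho^2}{4\rho},\qquad \frac{\gamma^2}{\gamma^2-1}=\frac{(1+\rho)^2}{4\rho}.$$

The numbers $\xi_i=w_i/(\gamma q_i-1)$ are

$$\xi_i=\frac{w_i(1+\gamma\tau_i)}{\gamma^2-1}\quad(i\in\mathcal I),\qquad \xi_i=\frac{w_i(1-\rho)^2}{\rho(2-\rho)}\quad(i\notin\mathcal I).$$

They are positive. Since $\sum_{i\in\mathcal I}w_i\tau_i=-\tau\delta$, their sum is $\Phi(\rho)+M-\tau h=M$. So fact (i) of Section B.3 applies. It remains to check the lower matrix inequality and to find $\eta$.

**Case $\delta=0$.** Here $q_i=\gamma$ on $\mathcal I$, and fact (ii) gives admissibility. The lengths $\gamma\xi_i$, $i\in\mathcal I$, are proportional to $w_i$. Since $\delta=0$, no Newton-type length exceeds the sum of the others.

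If a gradient-type length does, shorten it to that sum. This is allowed in (10), because that client has $q_i=\bar q_i$. Take the sides of a closed planar polygon with the resulting lengths as $\eta_i$, and set $\eta_i=0$ outside $\mathcal I$. The pair is tight.

**Case $\delta>0$.** Take the scalars $\eta_i=\tau w_i/(1-q_i/\gamma)$, that is,

$$\eta_i=\frac\tau{\tau_i}\,\gamma\xi_i\quad(i\in\mathcal I),\qquad \eta_i=\frac{\tau w_i(1+\rho)^2}{\rho(2+\rho)}\quad(i\notin\mathcal I).$$

Their sum is $-h+\tau(B-M)=-\tau M$. Hence $(G-\Gamma^{-1}C)\eta=0$.

We have $q_i<\gamma$ for all $i\ne j$. So $G-\Gamma^{-1}C$ is positive definite on the hyperplane where the $j$th coordinate vanishes. It thus has $n-1$ positive eigenvalues and a nonzero kernel vector, and is positive semidefinite. The pair is admissible.

Finally, $|\eta_i|=\gamma\xi_i$ on $\mathcal I$. Outside $\mathcal I$ we have $q_i=\bar q_i$, and the inequality $\eta_i\le\gamma\xi_i$ is equivalent to $q_i\le(\gamma+\tau)/(1+\gamma\tau)$. It holds because $\tau<1/\gamma$ gives

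$$\frac{\gamma+\tau}{1+\gamma\tau}>\frac{\gamma+1/\gamma}2=\frac{1+\rho^2}{1-\rho^2}>q_i .$$

Thus (10) holds, and the pair is tight. ∎
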